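# A necessary and sufficient condition for oracle variable selection in longitudinal surveys under second-order design conditions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A factorization functional determines the worst simultaneous Horvitz–Thompson error, up to constants and a root-$n$ term.
- Under regularity conditions, it decides whether the survey penalized GEE has the oracle property for all designs in a second-order class.
- Informative designs can be compatible with exponentially many covariates, with no concentration assumption on the design.

*Keywords:* Generalized estimating equations; Informative sampling; Oracle property; Pairwise independence; Penalty

## Abstract

Wang, Wang and Wang (2014) gave an oracle theorem for survey-weighted penalized generalized estimating equations with a fixed number of covariates and a positive limiting sampling fraction. We let the number $d$ of covariates grow and allow the sampling fraction to vanish. We assume independent population records, bounded covariates, smoothness and fourth-moment conditions, and $q=o(\sqrt n)$ sufficiently strong active variables. The penalty level $\lambda$ satisfies $q+\log d=o(n\lambda^2)$. The design is restricted only through the size of its weights and the covariance matrix of its inclusion indicators.

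We define an index $D_N$ from the regression of the scores on the design variables. For sampling fractions bounded away from one, the oracle property holds for every such design and every constant multiple of the penalty if and only if $D_N=o_p(\lambda)$. If the fraction is also bounded away from zero, the condition remains necessary among fixed-size designs with the first- and second-order inclusion probabilities of simple random sampling. For sub-Gaussian covariates and design variables with $2^b$ values, $D_N=O_p(\sqrt{b/n})$ for every $d$. Under further convexity, small-ball and rate conditions, $O(\log 2q)$ convex programs compute the oracle estimator.

## 1. Introduction

Panel surveys of health, income and employment record many characteristics of each respondent. Once interactions are included, the candidate predictors may outnumber the respondents. The sample, in contrast, is usually drawn using a short list of design variables, such as strata and measures of size. These may be related to the response, and the inclusion indicators are dependent. Often little is known about that dependence beyond the second-order inclusion probabilities.

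Generalized estimating equations (GEE) [9] are a standard tool for such data. Building on [5,6], Wang, Wang and Wang [18] introduced a survey-weighted penalized GEE. Their Theorem 2 asserts that it has a sparse, root-$n$ consistent and asymptotically normal approximate solution, when $d$ is fixed and the sampling fraction has a positive limit. Related results concern penalized pseudo-likelihood [20], quadratic inference functions [4] and sample empirical likelihood [22]. They give sufficient conditions and, as far as we know, also keep the dimension fixed.

Growing dimension has been studied for independently sampled subjects [19,10]. With $q$ active variables, Ma, Wang and Jiang [10] require $q=o(n^{1/3})$, $q\log^3d=o(n)$ and errors with exponential moments. They allow unbounded covariates and informative cluster sizes. Such results rest on concentration inequalities, which second-order inclusion probabilities do not supply. Even one sum of pairwise independent signs can have large higher moments [14]. Moreover, Chen [1] showed that a design matching simple random sampling to second order need not obey a central limit theorem.

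This paper determines, for each superpopulation satisfying our regularity conditions, when second-order design conditions are enough. The answer depends on an index $D_N$, which measures how many directions of the score vector the design variables can predict. The condition $D_N=o_p(\lambda)$ is sufficient for the oracle property, and necessary for it to hold over all designs and all multiples of the penalty. It is automatic for fixed $d$, and it can hold under informative designs with exponentially large $d$. For bounded covariates we need $q=o(n^{1/2})$, $q+\log d=o(n\lambda^2)$ and four error moments. These growth and moment requirements are weaker than those just quoted for independent subjects.

Several tools are borrowed. Our duality argument follows the method used to prove sharpness of multivariate Chebyshev inequalities [13,11], and the index is a truncated relative of the 2-summing norm [15]. We cancel unwanted correlations with Krivine's sine transformation [7]. The algorithm is Zhang's multi-stage convex relaxation [21], analyzed with the small-ball method [12]. The new element is the characterization itself, including the realization of the extremal distributions as sampling designs.

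Section 2 gives the model and the main theorems. Section 3 treats computation. Section 4 bounds the index in three examples and gives a lower bound for arbitrary selection rules. Section 5 discusses limitations, and the Appendix contains the proofs of the theorems.

## 2. Methodology

### 2.1. General setting

The population $U_N=\{1,\dots,N\}$ carries independent records $(\mathbf x_i,\mathbf y_i,z_i)$, whose laws may depend on $N$. Unit $i$ has $1\le m_i\le m$ waves, with $m$ fixed. Its response is $\mathbf y_i\in\mathbb R^{m_i}$, and its $m_i\times d$ covariate matrix $\mathbf x_i$ has rows $\mathbf x_{it}^T$, where $d\ge2$. We assume
$$\mathbf y_i=\mu(\mathbf x_i\beta_0)+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathbf x_i)=0,\tag{1}$$
where the inverse link $\mu$ acts coordinatewise. Let $\mathcal A$ be the support of $\beta_0$, and put $q=\max(|\mathcal A|,1)$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_{0j}|$. Conditions on the active coordinates are void if $\mathcal A=\emptyset$.

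Let $I_i$ indicate that unit $i$ is in the sample $s$. The *design variables* $z_i$ take values in any standard Borel space. A *design* is a conditional law of $I=(I_i)$, given the population, that depends only on $Z=(z_1,\dots,z_N)$. This is no restriction, since $z_i$ may contain $(\mathbf x_i,\mathbf y_i)$.

Write $\pi_i$ and $\pi_{ik}$ for the inclusion probabilities given $Z$, and put $w_i=1/\pi_i$ and $\xi_i=w_iI_i-1$. The nominal sample size is a nonrandom integer $n\le N$ with $n\to\infty$, and $\omega=N/n$. We abbreviate
$$\widehat P u_i=N^{-1}\sum_{i\in s}w_iu_i,\qquad \bar Eu_i=N^{-1}\sum_{i\in U_N}Eu_i .$$
Asymptotic statements refer to the joint model–design law. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

A design is *SRS-matched* if it has fixed size $n$ and the same $\pi_i$ and $\pi_{ik}$ as simple random sampling without replacement.

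### 2.2. Penalized survey-weighted GEE

Let $\Delta_i(\eta)=\operatorname{diag}\{\mu'(\eta_t)\}$, and let $G_i(\eta,\alpha)$ be a working covariance matrix with a nuisance parameter $\alpha$ of fixed dimension. Define
$$r_i(\eta,\alpha)=\Delta_i(\eta)G_i^{-1}(\eta,\alpha)\{\mathbf y_i-\mu(\eta)\},\qquad \Psi(\beta)=\widehat P\{\mathbf x_i^Tr_i(\mathbf x_i\beta,\widehat\alpha)\}.$$
For a penalty $p=p_N$, put $\lambda=p'(0)$. We say that $\beta$ *solves the penalized GEE* if
$$\Psi_j(\beta)=p'(|\beta_j|)\operatorname{sgn}(\beta_j)\ \text{ when }\beta_j\ne0,\qquad |\Psi_j(\beta)|\le\lambda\ \text{ when }\beta_j=0.\tag{2}$$
This is the exact version of the zero-crossing requirement in [6,18].

### 2.3. The design index

For $e\in\mathbb R^N$, let $\rho(e)=\sum_i\max(\omega e_i,-e_i)$. This is the support function of the box $[-1,\omega]^N$. For an $N\times d$ matrix $F$ with columns $F_j$, define
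$$D(F)=\frac1N\inf_{L,h}\ \max_{g\in\{\pm F_1,\dots,\pm F_d\}}\ \inf_{u,\ c\ge0}\left\{\rho(g-Lu-ch)+\omega^{1/2}\|u\|+c\right\}.\tag{3}$$
Here $L$ ranges over matrices with $N$ rows and $\|L\|_F\le1$, and $h$ over probability vectors in $\mathbb R^N$. Thus $D(F)$ is small when all columns are close to one ellipsoid whose squared semi-axes have a small sum. Since $\rho$ is Lipschitz, $D$ is continuous.

Let
$$\psi_i=\mathbf x_i^Tr_i(\mathbf x_i\beta_0,\alpha_0),\qquad f_i=E(\psi_i\mid z_i),\qquad \bar f=N^{-1}\sum_if_i,$$
with $\alpha_0$ as in (C3) below. The *design index* is $D_N=D(F^{(N)})$, where $F^{(N)}$ has rows $(f_i-\bar f)^T$. It depends on the design variables, but not on how the design uses them.

### 2.4. Asymptotic results

In the following conditions, $K,M\ge1$ do not depend on $N$.

**(C1)** Almost surely, $\max_iw_i\le K\omega$ and $\operatorname{Var}(u^T\xi\mid Z)\le K\omega\|u\|^2$ for all $u\in\mathbb R^N$.

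**(C2)** The entries of $\mathbf x_i$ are bounded by $M$, $E(\|\varepsilon_i\|^4\mid\mathbf x_i)\le M$, and $\bar E\|\mathbf x_{i\mathcal A}\theta\|^4\le M$ for all unit vectors $\theta$.

**(C3)** For some nonrandom $\alpha_0$, $\|\widehat\alpha-\alpha_0\|=O_p(\sqrt{q/n})$. The functions $\mu$ and $\Delta_iG_i^{-1}$, and their partial derivatives up to order two, are continuous and bounded by $M$ on the set $\|\eta-\mathbf x_i\beta_0\|\le1/M$, $\|\alpha-\alpha_0\|\le1/M$.

**(C4)** The matrix $H=\bar E(\mathbf x_{i\mathcal A}^T\Delta_iG_i^{-1}\Delta_i\mathbf x_{i\mathcal A})$, evaluated at $(\beta_0,\alpha_0)$, has smallest eigenvalue at least $1/M$.

**(C5)** The function $p'$ is nonrandom, continuous, nonnegative and nonincreasing on $[0,\infty)$, and
$$q^2=o(n),\qquad q+\log d=o(n\lambda^2),\qquad q=o(n\beta_{\min}^2),\qquad \sqrt{nq}\,p'(\beta_{\min}/2)\to0 .$$

The design conditions (C1)–(C2) of [18] imply our (C1), because they bound the weights and the absolute row sums of $\operatorname{Cov}(\xi\mid Z)$. SRS-matched designs satisfy (C1) with $K=1$ at every sampling fraction. The working correlation need not be correct. For SCAD [5], the last two requirements of (C5) follow from the second if $\beta_{\min}/\lambda\to\infty$.

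The first theorem concerns a fixed population. For a matrix $F$, let $\mathcal E=N^{-1}\|F^T\xi\|_\infty$ be the largest error among the Horvitz–Thompson estimators of its column means.

**Theorem 1.** *Let $F$ be a nonrandom matrix with zero column sums. Put $D=D(F)$ and $\Lambda^2=N^{-1}\sum_i\max_jF_{ij}^2$. The following hold with $C$ depending only on $K$.*

*(i) Under every design satisfying (C1), $\operatorname{pr}(\mathcal E>xD)\le2/x$ for all $x\ge K$.*

*(ii) Let $D>0$, and prescribe any $\pi_i$ with $1/(K\omega)\le\pi_i\le\min(K/\omega,1-1/K)$. Some design with these inclusion probabilities satisfies (C1) with constant $K+1$, and*
$$\operatorname{pr}\Big(\mathcal E\ge\frac D{8K^2}\Big)\ge1-\frac{C\Lambda^2}{nD^2}.$$

*(iii) Let $D>0$, $1/K\le n/N\le1-1/K$ and $0<\nu\le1$. Some SRS-matched design satisfies*
$$\operatorname{pr}\Big(\mathcal E\ge\frac{\nu D}{8K^2}\Big)\ge\frac1{1+2\nu^2}-\frac{C\Lambda^2}{n\nu^2D^2}.$$

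**Theorem 2.** *Assume (C1)–(C5) and $D_N=o_p(\lambda)$. There is a random vector $\widehat\beta$ with the following properties.*

*(i) $\|\widehat\beta-\beta_0\|=O_p(\sqrt{q/n})$.*

*(ii) With probability tending to one, $\widehat\beta$ solves (2).*

*(iii) With probability tending to one, $\widehat\beta$ has support $\mathcal A$ and, if $p'(\beta_{\min}/2)=0$, also satisfies the unpenalized equation $\Psi_{\mathcal A}(\widehat\beta)=0$.*

*(iv) For any nonrandom unit vectors $a=a_N$, with $\varphi_i=a^TH^{-1}\psi_{i\mathcal A}$,*
$$\sqrt n\,a^T(\widehat\beta-\beta_0)_{\mathcal A}=\sqrt n\,\widehat P\varphi_i+o_p(1).$$

*(v) Put $T_N=\sqrt n\,\widehat PE(\varphi_i\mid z_i)$ and $V_N=nN^{-2}\sum_{i\in U_N}w_i\operatorname{Var}(\varphi_i\mid z_i)$. For every real $x$,*
$$E\exp\{\mathrm ix\sqrt n\,a^T(\widehat\beta-\beta_0)_{\mathcal A}\}-E\exp(\mathrm ixT_N-x^2V_N/2)\to0 .$$
*In particular, suppose $V_N$ converges in probability to a constant $V$. Then $\sqrt n\,a^T(\widehat\beta-\beta_0)_{\mathcal A}\to N(0,V')$ in distribution if and only if $V'\ge V$ and $T_N\to N(0,V'-V)$ in distribution.*

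We say that $p$ has the *oracle property* under a sequence of designs if some $\widehat\beta$ satisfies (i)–(iv).

The linear term in (iv) has variance $E\{n\operatorname{Var}(\widehat P\varphi_i\mid\text{population})\}+(n/N)\bar E\varphi_i^2$. These two terms correspond to the sampling and model components in [18]. The normality proof in [18] invokes a design central limit theorem, which does not follow from second-order inclusion probabilities in general [1]. Part (v) identifies what is needed: normality of a single weighted mean of functions of the design variables.

**Theorem 3.** *Assume (C2)–(C5) with $\widehat\alpha=\alpha_0$, and $\limsup n/N<1$. The following are equivalent.*

*(a) $D_N=o_p(\lambda)$.*

*(b) For every constant $\kappa>0$, the penalty $\kappa p$ has the oracle property under every sequence of designs satisfying (C1) for some $K$.*

*If $\liminf n/N>0$, they are also equivalent to the following.*

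*(c) For every constant $\kappa>0$, the penalty $\kappa p$ has the oracle property under every sequence of SRS-matched designs.*

*If $D_N/\lambda\to\infty$ in probability, there are designs satisfying (C1) under which any $\widehat\beta$ with support in $\mathcal A$ and $\|\widehat\beta-\beta_0\|=O_p(\sqrt{q/n})$ solves (2) with probability tending to zero. They can be taken SRS-matched if $\liminf n/N>0$.*

## 3. Implementation

### 3.1. Algorithm

Theorem 2 is an existence statement. When the estimating function comes from a convex loss, the solution can also be computed.

**(C6)** For $\|\alpha-\alpha_0\|\le1/M$, $r_i(\cdot,\alpha)$ is the negative gradient of a convex function $\ell_i(\cdot,\alpha)$ on $\mathbb R^{m_i}$. The Hessian of $\ell_i$ has eigenvalues at least $1/M$ when $\|\eta-\mathbf x_i\beta_0\|\le1/M$.

This covers the identity link with a well-conditioned working covariance that is free of the mean. It also covers logistic and Poisson models with working independence and bounded true linear predictors.

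Let $\mathcal L(\beta)=\widehat P\ell_i(\mathbf x_i\beta,\widehat\alpha)$, and fix a threshold $\gamma$. Following [21], start from $B_0=\emptyset$ and iterate
$$\beta^{(k)}\in\arg\min_\beta\Big\{\mathcal L(\beta)+\lambda\sum_{j\notin B_k}|\beta_j|\Big\},\qquad B_{k+1}=\{j:|\beta_j^{(k)}|>\gamma\}.\tag{4}$$

### 3.2. Convergence

The next condition prevents the design from making covariates collinear in the sample.

**(C7)** One of the following holds, with $\theta$ ranging over the unit vectors of $\mathbb R^d$.

(a) $\liminf n/N>0$, $\bar E\|\mathbf x_i\theta\|^2\le M$, and $N^{-1}\sum_i\operatorname{pr}(|\mathbf x_{i1}^T\theta|\le u)\to0$ as $u\downarrow0$, uniformly in $N$ and $\theta$.

(b) Almost surely, $E(\|\mathbf x_i\theta\|^2\mid z_i)\le M$ and $\operatorname{pr}(|\mathbf x_{i1}^T\theta|\ge1/M\mid z_i)\ge1/M$ for all $i$.

**Theorem 4.** *Assume (C1)–(C4), (C6) and (C7), and*
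$$q+\log d=o(n\lambda^2),\quad q\lambda^2\to0,\quad D_N=o_p(\lambda),\quad\gamma/\lambda\to\infty,\quad\beta_{\min}\ge3\gamma .$$
*Let $\widehat\beta$ be given by Theorem 2 for the SCAD penalty at level $\lambda$. With probability tending to one, the minima in (4) are attained and $\beta^{(k)}=\widehat\beta$ for every $k>\log_2q$.*

## 4. Examples

We use two bounds. Taking $L=F/\|F\|_F$ and $c=0$ in (3) gives
$$D_N^2\le\frac1{nN}\sum_i\|f_i\|^2.\tag{5}$$
Next, suppose the uncentered matrix $(f_{ij})$ equals $LW+R$ with $\|L\|_F\le1$. Then
$$D_N\le(nN)^{-1/2}\max_j\|W_j\|+6\max_{i,j}|R_{ij}|.\tag{6}$$
To see this, center the columns of $L$ and $R$. This does not increase $\|L\|_F$, and it leaves remainder entries bounded by $\delta=2\max|R_{ij}|$. With $h$ uniform and $c=N\delta$, the $\rho$ term in (3) is at most $2N\delta$.

### 4.1. Example 1: arbitrary and noninformative design variables

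For any design variables, (5) gives $D_N=O_p(\sqrt{d/n})$. For fixed $d$, the condition $D_N=o_p(\lambda)$ therefore follows from (C5). This is the setting of [18].

At the other extreme, if $E(\varepsilon_i\mid\mathbf x_i,z_i)=0$, then $D_N=0$ and $T_N=0$.

### 4.2. Example 2: continuous design variables

Let the records be identically distributed, with $z_i\in[0,1]^k$ for a fixed $k$. Suppose the $d$ functions $z\mapsto E(\psi_{ij}\mid z_i=z)$ are bounded by $M$ and $M$-Lipschitz. Then, for every $d$,
$$D_N\le C\begin{cases}n^{-1/2},&k=1,\\ n^{-1/2}\log n,&k=2,\\ n^{-1/k},&k\ge3.\end{cases}$$

Indeed, expand each function into increments of size $O(2^{-l})$ that are constant on dyadic cubes of side $2^{-l}$, for $0\le l\le l_*$. The remainder is $O(2^{-l_*})$. Let $Y_l$ be the $N\times2^{lk}$ matrix of cube indicators, and put $a_l=2^{l(k/2-1)}$ and $S=\sum_la_l$. The matrix $L$ with blocks $\{a_l/(SN)\}^{1/2}Y_l$ has $\|L\|_F=1$, and the corresponding coefficients satisfy $\|W_j\|^2\le CNS^2$. Now apply (6) with $2^{l_*}\asymp n^{1/k}$.

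Thus the oracle property holds for SCAD with a suitable $\lambda\to0$ whenever (C1)–(C4) hold, $\beta_{\min}$ is bounded away from zero, $q^2=o(n)$ and $\log d=o(n)$.

### 4.3. Example 3: categorical design variables

Let the records be identically distributed, and let $z_i$ take at most $2^b$ values, $b\ge1$. For example, $z_i$ may consist of binary responses and stratifiers. Suppose that $E\exp\{(\mathbf x_{it}^T\theta)^2/M\}\le2$ for all $t$ and all unit $\theta\in\mathbb R^d$, with absent waves read as zero. Then, for every $d$,
$$D_N=O_p(\sqrt{b/n}).\tag{7}$$

To prove this, let $Q(z)=\operatorname{pr}(z_i=z)$. Jensen's inequality gives $E\{(\mathbf x_{it}^T\theta)^2\mid z_i\}\le M\log\{2/Q(z_i)\}$. Applying the Cauchy–Schwarz inequality to $\theta^Tf_i$ and maximizing over $\theta$, we obtain
$$\|f_i\|^2\le C\log\{2/Q(z_i)\}\,E(\|\varepsilon_i\|^2\mid z_i).$$
Since $\operatorname{pr}\{Q(z_i)\le2^{-b}e^{-u}\}\le e^{-u}$, the logarithm has second moment $O(b^2)$. Hence $E\|f_i\|^2\le Cb$ by (C2), and (5) gives (7).

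The number $2^b$ of design cells may far exceed $N$. The next theorem shows that the dependence on $b$ cannot be removed by changing the selection method.

**Theorem 5.** *(i) In Example 3, assume (C1)–(C4), (C6) and (C7). If $q(q+b+\log d)=o(n)$ and $q+b+\log d=o(n\beta_{\min}^2)$, then (4), with suitable $\lambda$ and $\gamma$, selects $\mathcal A$ with probability tending to one.*

*(ii) Let $d\to\infty$, $N\ge2n$, and let $b$ be an integer with $1\le b\le\min(d,n)$. Let $0<\beta_*\le1/2$ satisfy $n\beta_*^2=o(b+\log d)$. Consider the one-wave models with identically distributed records in which $\mathbf x_i$ is uniform on $[-1,1]^d$, $y_i\in\{-1,1\}$, $z_i\in\{-1,1\}^b$ and $E(y_i\mid\mathbf x_i)=\mathbf x_i\beta_0$. Here $\beta_0$ is zero or has one nonzero entry, equal to $\pm\beta_*$.*

*Take any selection rule based on the sampled records, their labels, and the $\pi_i$ and $\pi_{ik}$. Its worst error probability, over these models and over SRS-matched designs, is at least $1/2-o(1)$.*

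When $N/n$ is bounded, the models in (ii) satisfy the regularity conditions of (i). In particular, (C7)(a) holds because $\mathbf x_i\theta$ is log-concave with variance $1/3$, and so has a uniformly bounded density. If also $b+\log d=o(n)$, the critical signal size in this class is therefore $\sqrt{(b+\log d)/n}$.

## 5. Discussion

Under second-order design conditions, the cost of informative sampling for the penalized GEE is measured by $D_N$. Apart from this index, the number of covariates enters only through $\log d$.

The results have some limits. Our regularity conditions are not identical to those of [18]: we use bounded covariates, two derivatives and the full conditional mean in (1), and we work under the joint law. Data-dependent penalties, data-driven tuning and the bootstrap are not treated. The unfavourable designs in Theorem 3 depend on the superpopulation, so a particular design may behave well even when $D_N$ is large. Theorem 3 concerns the penalized GEE, and for arbitrary rules we have only the lower bound of Theorem 5. Whether its statement (c) implies (a) at vanishing sampling fractions is left open.

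## Appendix

Throughout, $C$ denotes constants independent of $N$, and $\preceq$ is the positive semidefinite order.

### A.1. Technical details

**Lemma A.1.** *If $0<\ell<ND(F)$, there is a finitely supported random vector $v\in[-1,\omega]^N$ such that*
$$\|F^Tv\|_\infty\ge\ell\ \text{ surely},\qquad Evv^T\preceq\omega\mathbf I,\qquad Ev_i\le1\ \text{ for all }i .$$

**Proof.** Let $\mathcal V=\{v\in[-1,\omega]^N:\|F^Tv\|_\infty\ge\ell\}$, and suppose there is no such random vector. We first find $L$ and $h$, admissible in (3), such that $\mathcal V$ does not meet
$$\mathcal C=[-1,\omega]^N\cap\{v:\|L^Tv\|^2\le\omega\}\cap\{v:h^Tv\le1\}.$$

If $\mathcal V$ is empty, any choice works. Otherwise, the compact convex hull of $\{(vv^T,v):v\in\mathcal V\}$ is disjoint from the closed convex set $\{(S,u):S\preceq\omega\mathbf I,\ u_i\le1\text{ for all }i\}$. A strictly separating functional $(A,h')$ is bounded above on the latter set, which forces $A\succeq0$ and $h'\ge0$. Hence
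$$v^TAv+h'^Tv>\omega\operatorname{tr}A+\|h'\|_1\qquad(v\in\mathcal V).$$
Write $A=(\operatorname{tr}A)LL^T$ with $\|L\|_F=1$, and $h'=\|h'\|_1h$ with $h$ a probability vector. Then $\mathcal V\cap\mathcal C=\emptyset$.

The support function of $\mathcal C$ is thus at most $\ell$ at every $\pm F_j$. The three sets defining $\mathcal C$ have $0$ as an interior point. So this support function is the infimal convolution of their three support functions [16, Corollary 16.4.1], which is the inner infimum in (3). It follows that $ND(F)\le\ell$, a contradiction. ∎

We use the lemma with $\ell=ND(F)/2$. A law chosen for level $3ND(F)/4$ serves at level $ND(F')/2$ for all $F'$ near $F$. A countable cover of $\{D>0\}$ therefore gives a choice that is measurable in $F$.

**Lemma A.2.** *Let $\tau^0$ be a random vector in $[-1,1]^r$ with $E\tau^0\tau^{0T}\preceq\nu^2\mathbf I$, $\nu>0$, and let $\sigma$ be an independent uniform sign. There is a law on $[-1,1]^r$, with mean zero and uncorrelated coordinates, that is a mixture giving weight $1/(1+2\nu^2)$ to the law of $\sigma\tau^0$.*

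**Proof.** Let $Q$ be $\nu^{-2}E\tau^0\tau^{0T}$ with its diagonal set to zero. Then $\|Q\|\le1$. Put $S_{lk}=\sin(\pi Q_{lk}/4)$. The operator norm is submultiplicative for entrywise products, so $\|S\|\le\sinh(\pi/4)<1$. Hence $\mathbf I-S$ is a correlation matrix.

Let $\tau^1$ be the vector of signs of an $N(0,\mathbf I-S)$ vector. By the arcsine formula for Gaussian signs,
$$E\tau^1_l\tau^1_k=(2/\pi)\arcsin(-S_{lk})=-Q_{lk}/2\qquad(l\ne k).$$
Mix $\sigma\tau^0$ and $\tau^1$ with weights proportional to $1$ and $2\nu^2$. Both have mean zero, and their off-diagonal moments cancel. ∎

*The pair scheme.* For $r\le N/2$, draw disjoint ordered pairs $(i_l,k_l)$, $l\le r$, uniformly from $U_N$. Then draw a vector $\tau\in[-1,1]^r$. Independently for each $l$, select $i_l$ with probability $(1+\tau_l)/2$, and select $k_l$ otherwise.

Suppose that, given the pairs, $\tau$ has mean zero and uncorrelated coordinates. The $r$ choices are then pairwise independent fair coins. First- and second-order inclusion probabilities involve at most two of these coins, and fully independent coins would give a simple random sample. So the scheme is SRS-matched with size $r$, and its complement is SRS-matched with size $N-r$.

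**Lemma A.3.** *Assume (C1)–(C3) and $q^2=o(n)$, and let $R_N=O_p(\sqrt{q/n})$. For $\beta$ with support in $\mathcal A$, put $\delta=(\beta-\beta_0)_{\mathcal A}$ and $\mathcal R(\delta)=\Psi_{\mathcal A}(\beta)-\widehat P\psi_{i\mathcal A}+H\delta$. Uniformly over $\|\delta\|\le R_N$:*

*(a) $\|\Psi(\beta)-N^{-1}F^{(N)T}\xi\|_\infty=O_p\{\sqrt{(q+\log d)/n}\}$;*

*(b) $\|\mathcal R(\delta)\|=o_p(\sqrt{q/n})$;*

*(c) $u^T\mathcal R(\delta)=O_p(q/n)$ for any nonrandom sequence $u$ with bounded norm.*

**Proof.** If $u_i$ is a scalar function of record $i$, conditioning on the population and using (C1) gives
$$E\widehat Pu_i=\bar Eu_i,\qquad\operatorname{Var}(\widehat Pu_i)\le(K+1)\bar Eu_i^2/n.\tag{A.1}$$

Put $e_i=1+\|\varepsilon_i\|$, $X_i=\operatorname{diag}(\mathbf x_{i\mathcal A},\mathbf I)$ and $\vartheta=(\delta^T,(\widehat\alpha-\alpha_0)^T)^T$. Then $\max_i\|X_i\vartheta\|\le C\sqrt q\,\|\vartheta\|=o_p(1)$. By (C3), with probability tending to one,
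$$r_i(\mathbf x_i\beta,\widehat\alpha)=r_i(\mathbf x_i\beta_0,\alpha_0)+\dot r_iX_i\vartheta+\zeta_i,\qquad\|\dot r_i\|\le Ce_i,\quad\|\zeta_i\|\le Ce_i\|X_i\vartheta\|^2,\tag{A.2}$$
where $\dot r_i$ is the Jacobian at $(\mathbf x_i\beta_0,\alpha_0)$. By (1), $E(\dot r_i\mid\mathbf x_i)=(-\Delta_iG_i^{-1}\Delta_i,\,0)$. Therefore
$$\mathcal R(\delta)=\Gamma\vartheta+\widehat P(\mathbf x_{i\mathcal A}^T\zeta_i),\qquad\Gamma=(\widehat P-\bar E)(\mathbf x_{i\mathcal A}^T\dot r_iX_i).$$
Applying (A.1) entrywise gives $\|\Gamma\|_F=O_p(q/\sqrt n)$ and $\|\Gamma^Tu\|=O_p(\sqrt{q/n})$.

Let $c_i$ be either $1$ or $\|\mathbf x_{i\mathcal A}u\|$. The mean of $\widehat P(c_ie_iX_i^TX_i)$ has bounded operator norm, by (C2) and the Cauchy–Schwarz inequality. Its deviation from the mean has Frobenius norm $O_p(q/\sqrt n)$, by (A.1). So, uniformly in $\vartheta$,
$$\widehat P(c_ie_i\|X_i\vartheta\|^2)=O_p(1)\|\vartheta\|^2.\tag{A.3}$$
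It follows that $\|\widehat P(\mathbf x_{i\mathcal A}^T\zeta_i)\|=O_p(q^{3/2}/n)$ and $u^T\widehat P(\mathbf x_{i\mathcal A}^T\zeta_i)=O_p(q/n)$. This proves (b) and (c).

For (a), boundedness of the covariates, (A.2) and (A.3) give
$$\|\Psi(\beta)-\widehat P\psi_i\|_\infty\le C\widehat P(e_i\|X_i\vartheta\|)\le C(\widehat Pe_i)^{1/2}\{\widehat P(e_i\|X_i\vartheta\|^2)\}^{1/2}=O_p(\sqrt{q/n}).$$
Also,
$$\widehat P\psi_i=N^{-1}F^{(N)T}\xi+\widehat P(\psi_i-f_i)+\bar f\,\widehat P1 .$$
Nemirovski's inequality [3] states that $E\|\sum Y_i\|_\infty^2\le C\log d\sum E\|Y_i\|_\infty^2$ for independent centered $Y_i\in\mathbb R^d$. Given $(Z,I)$, the vectors $\psi_i-f_i$ are independent and centered. Since $\|\psi_i\|_\infty\le Ce_i$ and $E(w_i^2I_i\mid Z)\le K\omega$, we get
$$E\|\widehat P(\psi_i-f_i)\|_\infty^2\le Cn^{-1}\log d .$$
The $f_i$ are themselves independent and centered, so $E\|\bar f\|_\infty^2\le CN^{-1}\log d$. Finally $\widehat P1=1+o_p(1)$ by (A.1), and (a) follows. ∎

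### A.2. Proof of Theorem 1

(i) Choose $L$ and $h$ attaining (3) within $\epsilon$. For $x\ge K$, the vector $v=\xi/x$ lies in $[-1,\omega]^N$. We have $E\|L^T\xi\|^2\le K\omega$, and $1+h^T\xi$ is nonnegative with mean one. By Markov's inequality, $\|L^Tv\|^2\le\omega$ and $h^Tv\le1$ outside an event of probability at most $K/x^2+1/x\le2/x$. When both hold,
$$v^Tg\le\rho(g-Lu-ch)+\omega^{1/2}\|u\|+c$$
for all $g$, $u$ and $c\ge0$. Hence $\mathcal E\le x(D+\epsilon)$. Let $\epsilon\downarrow0$.

For the other parts, take $v$ from Lemma A.1, and choose $J=J(v)$ with $|v^TF_J|\ge ND/2$.

(ii) Put $\bar v=Ev$, $c=1/(2K^2)$ and $\tau=c(v-\bar v)$. Since $\bar v\in[-1,1]^N$, we have $\tau_i\ge-1$ and $\pi_i\tau_i\le cK(\omega+1)/\omega\le1/K$. Given $v$, we may therefore select the units independently with probabilities $\pi_i(1+\tau_i)$. The resulting inclusion probabilities are $\pi_i$, and
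$$\operatorname{Cov}(\xi)\preceq\operatorname{diag}(w_i)+c^2Evv^T\preceq(K+1)\omega\mathbf I .$$

Now write
$$\xi^TF_J=c\,v^TF_J-c\,\bar v^TF_J+(\xi-\tau)^TF_J .$$
The first term has modulus at least $ND/(4K^2)$. Since $\bar v\bar v^T\preceq\omega\mathbf I$, the square of the second is at most $\omega N\Lambda^2$. Conditioning on $v$ shows that the third has second moment at most
$$\sum_iw_iE(1+\tau_i)\max_jF_{ij}^2\le K\omega N\Lambda^2 .$$
Markov's inequality completes the proof of (ii).

(iii) Use the pair scheme with $r=\min(n,N-n)$, taking the complement if $n>N/2$. Draw $v$ independently of the pairs, and put
$$\tau_l^0=\nu(v_{i_l}-v_{k_l})/(2\omega)\in[-1,1].$$
The pairs are disjoint, so given them $E\tau^0\tau^{0T}\preceq\{\nu^2/(2\omega)\}\mathbf I\preceq\nu^2\mathbf I$. Draw $\tau$ from the mixture of Lemma A.2. The design is then SRS-matched.

Condition on the branch $\tau=\sigma\tau^0$ and on $(v,\sigma)$. The pairs remain uniform. Let $Y$ be the sum of $F_{iJ}$ over the $r$ units selected from the pairs. The columns of $F$ sum to zero, so $\mathcal E\ge|Y|/n$. The conditional mean of the contribution of a pair $\{i,k\}$ is the symmetric function
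$$g(i,k)=\frac{F_{iJ}+F_{kJ}}2+\frac{\sigma\nu}{4\omega}(v_i-v_k)(F_{iJ}-F_{kJ}),$$
and $|g(i,k)|\le\max(|F_{iJ}|,|F_{kJ}|)$. Averaging over pairs, and using $r\ge N/K$ and $\omega\le K$, gives
$$|EY|=\frac{\nu r\,|v^TF_J|}{2\omega(N-1)}\ge\frac{n\nu D}{4K^2}.$$

It remains to bound the variance. We have $E\operatorname{Var}(Y\mid\text{pairs})\le2r\Lambda^2$ and $\operatorname{Var}g(i_1,k_1)\le2\Lambda^2$. The centered values of $g$ sum to zero over all unordered pairs. Their sum over pairs disjoint from a given pair is therefore minus their sum over the $2N-3$ pairs meeting it. For $r\ge2$, the inequality $|xy|\le(x^2+y^2)/2$ then gives
$$|\operatorname{Cov}\{g(i_1,k_1),g(i_2,k_2)\}|\le2\Lambda^2(2N-3)\Big/\binom{N-2}2 .$$
Hence $\operatorname{Var}Y\le Cn\Lambda^2$. Apply Chebyshev's inequality and multiply by the probability $1/(1+2\nu^2)$ of the branch. ∎

### A.3. Proof of Theorem 2

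Put $R_N=\|H^{-1}\widehat P\psi_{i\mathcal A}\|+\sqrt{q/n}$. By (A.1), $R_N=O_p(\sqrt{q/n})$, so $R_N<\beta_{\min}/2$ with probability tending to one. On that event, the vector
$$\mathbf p(\delta)=\big(p'(|\beta_j|)\operatorname{sgn}\beta_j\big)_{j\in\mathcal A}$$
is continuous on the ball $\|\delta\|\le R_N$, and its norm there is at most $\sqrt q\,p'(\beta_{\min}/2)=o(n^{-1/2})$. By Lemma A.3(b), the continuous map
$$\delta\mapsto\delta+H^{-1}\{\Psi_{\mathcal A}(\beta)-\mathbf p(\delta)\}=H^{-1}\{\widehat P\psi_{i\mathcal A}+\mathcal R(\delta)-\mathbf p(\delta)\}$$
sends this ball into itself with probability tending to one. Brouwer's theorem provides a fixed point. Choose one measurably, and let $\widehat\beta$ be the corresponding vector, with zeros outside $\mathcal A$.

This gives (i), (iii) and the active equations in (2). By Lemma A.3(a), and Theorem 1(i) applied given $Z$,
$$\|\Psi(\widehat\beta)\|_\infty\le O_p(1)D_N+O_p\{\sqrt{(q+\log d)/n}\}=o_p(\lambda).\tag{A.4}$$
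This completes (ii). The fixed-point equation and Lemma A.3(c), with $u=H^{-1}a$, give (iv).

For (v), we condition as in the theory of two-phase sampling [2]. Given $(Z,I)$, the difference $\sqrt n\,\widehat P\varphi_i-T_N$ is the sum of the independent centered variables
$$Y_i=\sqrt n\,N^{-1}w_iI_i\{\varphi_i-E(\varphi_i\mid z_i)\}.$$
By (C2)–(C4), $\bar E\varphi_i^4\le C$. Hence $\sum_iE|Y_i|^3\le Cn^{-1/2}$ by (C1). The conditional variance $\widehat V$ of the sum satisfies
$$\widehat V-V_N=nN^{-2}\sum_i\xi_iw_i\operatorname{Var}(\varphi_i\mid z_i),$$
and (C1) gives $E(\widehat V-V_N)^2\le C/n$.

Replacing the $Y_i$ one at a time by normal variables with the same conditional variances yields
$$\big|E(e^{\mathrm ix\sum Y_i}\mid Z,I)-e^{-x^2\widehat V/2}\big|\le C|x|^3\sum_iE(|Y_i|^3\mid Z,I).$$
Since $T_N$ is a function of $(Z,I)$, the first assertion of (v) follows from (iv). For the second, divide by $e^{-x^2V/2}$ and apply Lévy's continuity theorem. The inequality $V'\ge V$ is forced because characteristic functions are bounded by one. ∎

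### A.4. Proof of Theorem 3

Condition (C5) is unchanged when $p$ is multiplied by a positive constant. So Theorem 2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose (a) fails. Then, for some $\epsilon>0$, $\operatorname{pr}(D_N>\epsilon\lambda)\ge\epsilon$ along a subsequence. Fix $K$ sufficiently large. Given $Z$, apply Theorem 1 to $F^{(N)}$. Use part (iii) with $\nu=1$ if $\liminf n/N>0$, and otherwise part (ii) with $\pi_i=n/N$. When $D_N=0$, use simple random sampling.

We have $\Lambda^2\le4N^{-1}\sum_i\|f_i\|_\infty^2=O_p(1)$ and $n\lambda^2\to\infty$. Hence, along the subsequence,
$$\operatorname{pr}\{\mathcal E\ge\epsilon\lambda/(8K^2)\}\ge\epsilon/3-o(1).$$
If $\widehat\beta$ has support in $\mathcal A$ and error $O_p(\sqrt{q/n})$, Lemma A.3(a) gives
$$\|\Psi(\widehat\beta)\|_\infty=\mathcal E+o_p(\lambda).\tag{A.5}$$
Every solution for the penalty $\kappa p$ satisfies $\|\Psi\|_\infty\le\kappa\lambda$. The oracle property therefore fails for $\kappa=\epsilon/(16K^2)$. So (b) fails, and (c) fails when $\liminf n/N>0$.

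Finally, let $D_N/\lambda\to\infty$ in probability. Choose nonrandom $\nu\to0$ so slowly that $\nu D_N/\lambda\to\infty$ in probability. The same constructions, with this $\nu$ in part (iii), give $\mathcal E/\lambda\to\infty$ in probability. The last assertion follows from (A.5). ∎

### A.5. Proof of Theorem 4

The hypotheses imply (C5) for SCAD, and also $q\log d=o(n)$. Since $\nabla\mathcal L=-\Psi$, Theorem 2 and (A.4) give, with probability tending to one,
$$\nabla_{\mathcal A}\mathcal L(\widehat\beta)=0,\qquad\|\nabla\mathcal L(\widehat\beta)\|_\infty\le\lambda/2,\qquad\min_{j\in\mathcal A}|\widehat\beta_j|\ge2\gamma.\tag{A.6}$$

*Curvature.* Let $\Theta=\{\theta:\|\theta\|=1,\ \|\theta\|_1\le4\sqrt q\}$. For a small constant $a>0$, define
$$g_i(\theta)=\min\{1,(|\mathbf x_{i1}^T\theta|/a-1)_+\}-a\sum_t|\mathbf x_{it}^T\theta| .$$
Then $g_i(\theta)\le1\{a\le\|\mathbf x_i\theta\|\le1/a\}$.

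Each $g_i$ is a sum of at most $m+1$ Lipschitz functions of linear forms, all vanishing at zero. Symmetrization and contraction [8, Lemma 6.3 and Theorem 4.12] bound the centered process by constant multiples of the Rademacher processes of those linear forms. Hölder's and Nemirovski's inequalities then give, for constants $c_i$,
$$E\sup_{\theta\in\Theta}\Big|\sum_ic_i\{g_i(\theta)-Eg_i(\theta)\}\Big|\le C_a\Big(q\log d\sum_ic_i^2\Big)^{1/2}.\tag{A.7}$$

Under (C7)(a), use $\widehat P(1-g_i)\le K\omega N^{-1}\sum_i(1-g_i)$ and (A.7) with $c_i=1/N$. For small $a$, this upper bound is at most $1/2+o_p(1)$, uniformly on $\Theta$.

Under (C7)(b), $E(g_i\mid z_i)\ge1/(2M)$ for small $a$. Apply (A.7) given $(Z,I)$ with $c_i=w_iI_i/N$, for which $\sum c_i^2=O_p(1/n)$.

In either case, $\inf_\Theta\widehat Pg_i(\theta)$ exceeds a positive constant with probability tending to one. Also $\max_i\|\mathbf x_i(\widehat\beta-\beta_0)\|=o_p(1)$. Apply the Hessian bound in (C6) to units with $a\le\|\mathbf x_i\theta\|\le1/a$, and convexity to the others. We obtain constants $c_0,r_0>0$ such that, with probability tending to one,
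$$\mathcal B(\delta):=\mathcal L(\widehat\beta+\delta)-\mathcal L(\widehat\beta)-\delta^T\nabla\mathcal L(\widehat\beta)\ge c_0\|\delta\|^2\tag{A.8}$$
for all $\delta\in\mathbb R^d$ with $\|\delta\|\le r_0$ and $\|\delta\|_1\le4\sqrt q\,\|\delta\|$.

*Iteration.* Work on the event where (A.6) and (A.8) hold. Let $t_k=|B_k\triangle\mathcal A|$, and suppose $t_k\le q$, as is true for $k=0$. Let $\mathcal S$ be the closed convex set of $\delta$ for which the objective in (4) is no larger at $\widehat\beta+\delta$ than at $\widehat\beta$. By (A.6), each $\delta\in\mathcal S$ satisfies
$$\mathcal B(\delta)+\tfrac\lambda2\|\delta_{(\mathcal A\cup B_k)^c}\|_1\le\lambda\sqrt{t_k}\,\|\delta\| .$$
Since $\mathcal B\ge0$ and $|\mathcal A\cup B_k|\le2q$, this implies $\|\delta\|_1\le4\sqrt q\,\|\delta\|$.

If also $\|\delta\|\le r_0$, then (A.8) gives $\|\delta\|\le\lambda\sqrt{t_k}/c_0$, which is less than $r_0$ for large $N$. As $\mathcal S$ is convex and contains zero, this bound holds on all of $\mathcal S$. The minimum is therefore attained, and
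$$\|\beta^{(k)}-\widehat\beta\|\le\lambda\sqrt{t_k}/c_0 .$$

Every $j\in B_{k+1}\triangle\mathcal A$ has $|\beta_j^{(k)}-\widehat\beta_j|\ge\gamma$. Hence $t_{k+1}\le\lambda^2t_k/(c_0\gamma)^2\le t_k/2$ for large $N$. For $k>\log_2q$ we get $t_k=0$, and so $\beta^{(k)}=\widehat\beta$. ∎

### A.6. Proof of Theorem 5

(i) Choose $\lambda$ and $\gamma$ with $q+b+\log d=o(n\lambda^2)$, $q\lambda^2\to0$, $\lambda=o(\gamma)$ and $3\gamma\le\beta_{\min}$. Then apply (7) and Theorem 4.

(ii) By passing to subsequences, it suffices to treat two cases. In both, $(x,y)$ under the null law has $x$ uniform on $[-1,1]^d$ and $y$ an independent uniform sign.

*Case $n\beta_*^2=o(\log d)$.* Take $z$ constant, use simple random sampling, and consider the $d$ laws with densities $1+\beta_*x_jy$ relative to the null law. The $j$th has $E(y\mid x)=\beta_*x_j$, and its Kullback–Leibler divergence from the null is at most $\beta_*^2$. By Fano's inequality, the average probability of correct selection is at most $(n\beta_*^2+\log2)/\log d\to0$.

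*Case $n\beta_*^2=o(b)$.* Extend the null law to a law $P_0$ for $(x,y,z)$ by making the coordinates of $z$ conditionally independent signs with means $x_jy$, $j\le b$. Then $z$ is uniform on $\{-1,1\}^b$. For $j\le b$ and $\sigma=\pm1$, let $P_{j,\sigma}$ have density $1+\sigma\beta_*z_j$ relative to $P_0$. Under $P_{j,\sigma}$, $x$ is uniform and $E(y\mid x)=\sigma\beta_*x_j$. All these laws belong to the class.

Generate the population from $P_0$, and use the pair scheme with $r=n$. Let $W$ be the $n\times b$ matrix with entries $z_{i_lj}-z_{k_lj}$. These entries are independent, centered and bounded, so $\|W\|^2\le C_0n$ with probability tending to one [17, Theorem 4.4.5].

Let $J$ be uniform on $\{1,\dots,b\}$, and put $\tau^0=\beta_*W_J\in[-1,1]^n$. On the event $\|W\|^2\le C_0n$, given $Z$ and the pairs,
$$E\tau^0\tau^{0T}=\beta_*^2WW^T/b\preceq\nu^2\mathbf I,\qquad\nu^2=C_0n\beta_*^2/b\to0 .$$
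On this event draw $\tau$ as in Lemma A.2, and otherwise set $\tau=0$. The design is SRS-matched. It can be coupled so that $\tau=\sigma\tau^0$ with probability tending to one.

Now consider the scheme that always uses $\tau=\sigma\tau^0$, and condition on $J$, $\sigma$ and the pairs. A member $i$ of a pair $\{i,k\}$ is selected with probability $\{1+\sigma\beta_*(z_{iJ}-z_{kJ})\}/2$. Integrating out the unobserved record $k$ leaves $(1+\sigma\beta_*z_{iJ})/2$. So the selected labels form a simple random sample, and the selected records are independent draws from $P_{J,\sigma}$, independent of the labels.

The data under $P_0$ and the constructed design are therefore within $o(1)$, in total variation, of the uniform mixture over $(j,\sigma)$ of simple random samples from $P_{j,\sigma}$. The reported inclusion probabilities coincide. The true model is empty in the first experiment and nonempty in every component of the second. Hence the two error probabilities sum to at least $1-o(1)$. ∎
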